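# The Cost of Avoiding Zero Denominators: Least Entropy of Rational Iterations for Real Polynomial Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study iterations on the real line for real polynomials with simple roots. The iterations have no real poles, are attracting at the roots, and move distant points inward. If such an iteration is rational in the coefficients and generally convergent, its topological entropy depends only on the degree and the number of real roots. In even degree the entropy is then at least \(\log 2\) on every polynomial having both real and nonreal roots. A cubically convergent modification of a formula of Sha and Tan attains \(\log 2\) in even degree and \(0\) in odd degree. Their own formula, with a damped Newton predictor and analytic parameter functions, is never generally convergent in degree at least three.

**Keywords:** Nonlinear equations, Newton-type methods, general convergence, topological entropy.

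## 1 Introduction

We seek the real solutions of
\[ f(x)=x^d+a_{d-1}x^{d-1}+\dots+a_0=0,\qquad a_j\in\mathbb R. \tag{1}\]
Newton's iteration
\[ x^{(n+1)}=x^{(n)}-\frac{f(x^{(n)})}{f'(x^{(n)})} \tag{2}\]
breaks down at the zeros of \(f'\). Sha and Tan [1] proposed to iterate instead the cubically convergent map
\[ T_f(x)=x-\frac{H(x)f(x)}{\tau(x)f(x)^2+f'(x)^2},\qquad H(x)=\tfrac32f'(x)-\tfrac12f'(\phi(x)), \tag{3}\]
where \(\tau>0\) is a parameter function and \(\phi\) is a quadratically convergent predictor. The denominator, of Levenberg–Marquardt type, vanishes only at multiple roots. To remove all poles one must also damp the predictor, for example by taking
\[ \phi(x)=x-\frac{f(x)f'(x)}{\sigma(x)f(x)^2+f'(x)^2},\qquad \sigma>0. \tag{4}\]
For recent work on removing a singularity from a third-order formula, see [2].

The chaotic real dynamics of (2) has been studied in [3–5], where the poles drive the chaos. In the complex plane, McMullen [6] proved that no rational algorithm is generally convergent for \(d\ge4\), while Shub and Smale [7] obtained general convergence by allowing complex conjugation. See [8] for a recent negative result on a simultaneous method. These complex results do not decide what happens for real starting points. We ask whether a formula without zero denominators can be generally convergent on the real line without being chaotic.

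Let \(\mathcal P_d\) be the set of polynomials (1) with discriminant \(\Delta\neq0\). Let \(\mathcal P_{d,k}\) be the subset with exactly \(k\) real roots, where always \(k\equiv d \pmod 2\). It is open and connected. A *pole-free method* is a family of real analytic maps \(T_f:\mathbb R\to\mathbb R\), \(f\in\mathcal P_d\), such that:

- **(A1)** \(T_f(x)\) and \(T_f'(x)\) are continuous in \((f,x)\).
- **(A2)** \(T_f(\alpha)=\alpha\) and \(|T_f'(\alpha)|<1\) at each real root \(\alpha\).
- **(A3)** For each \(f_0\) there is \(R\) such that \(|T_f(x)|<|x|\) whenever \(|x|\ge R\) and \(f\) is near \(f_0\).

The method is *rational* if \(T=A/B\), where \(A,B\) are polynomials in \(a_0,\dots,a_{d-1},x\) and \(B\neq0\) on \(\mathcal P_d\times\mathbb R\). It is *generally convergent on* \(\mathcal P_{d,k}\), \(k\ge1\), if for a dense set of \(f\in\mathcal P_{d,k}\) a dense set of starting points converges to roots. It is *generally convergent* if this holds for every \(k\ge1\). By (A3), every sufficiently large interval \([-M,M]\) is invariant and is entered by every orbit. We write \(h(T_f)\) for the topological entropy on such an interval.

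Our main result is that, for every \(f\in\mathcal P_{d,k}\) with \(1\le k\le d-2\),
\[ \min_T h(T_f)=\begin{cases}0,& d\text{ odd},\\ \log 2,& d\text{ even},\end{cases} \tag{5}\]
where \(T\) ranges over all generally convergent rational pole-free methods. In each degree, one method attains the minimum for all these \(f\). We know of no earlier lower bound for this whole class of methods.

Several ideas are borrowed. The plan of proving rigidity and then examining degenerate polynomials follows [6]. The principle that creating a horseshoe produces attracting cycles appears in Yorke and Alligood [9]. Counting orientation-reversing periodic points goes back to Milnor and Thurston [10]. Our sign argument is of the kind used to obstruct the separation of semialgebraic sets [11].

Section 2 proves the lower bound, applies the same tools to double roots and to (3), and constructs the optimal methods. Section 3 illustrates the results on two test equations from [1].

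## 2 The main results

A *\(q\)-horseshoe* of a map consists of \(q\) disjoint nondegenerate compact intervals, the image of each containing all of them. We use the following known facts. Parts (i)–(iii) are in [12, Chapter 4], with (ii) due to Misiurewicz and (iii) to Misiurewicz and Szlenk. For (iv), see [13, Chapter III].

**Lemma 1** *Let \(g\) be a continuous map of a compact interval into itself.*

*(i) If \(g\) has a \(q\)-horseshoe, then \(h(g)\ge\log q\).*

*(ii) If \(0<\lambda<h(g)\), then for infinitely many \(n\) the iterate \(g^n\) has a \(q\)-horseshoe with \(q\ge e^{\lambda n}\).*

*(iii) If \(g\) is piecewise strictly monotone and \(g^n\) has \(\ell_n\) maximal intervals of monotonicity, then \(h(g)=\lim\frac1n\log\ell_n\).*

*(iv) If \(g\) is \(C^2\) and \(|g'|>1\) on a 2-horseshoe, then the points that never leave it form a Cantor set of measure zero. On this set, itineraries conjugate \(g\) to the one-sided full shift on two symbols.*

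Call a fixed point \(p\) of \(g\) *descending* if \(g(x)-x\) changes sign from positive to negative at \(p\). If \(g\) is analytic, \(u<v\), \(g(u)>u\) and \(g(v)<v\), then \((u,v)\) contains such a point. Let \(N_n(f)\) count the descending fixed points of \(T_f^n\) that are not roots of \(f\). Let \(N_+(f)\) count the descending fixed points of \(T_f\) to the right of the largest real root.

**Lemma 2** *Assume that a pole-free method is generally convergent on \(\mathcal P_{d,k}\). Then, for every \(f\in\mathcal P_{d,k}\), the points counted by \(N_n(f)\) are exactly the fixed points of \(T_f^n\) with derivative at most \(-1\). The numbers \(N_n\) and \(N_+\) are finite and constant on \(\mathcal P_{d,k}\).*

**Proof.** Put \(g=T_f^n\). A fixed point with \(g'\le-1\) is descending, and is not a root by (A2).

Conversely, let \(p\) be descending, with \(f(p)\ne0\) and \(g'(p)>-1\). Then \(|g(x)-p|<|x-p|\) for \(x\neq p\) near \(p\). Hence some compact interval around \(p\) contains no root and is mapped into its interior by \(g\). Both properties persist for all nearby polynomials. No orbit starting in this interval converges to a root, which contradicts general convergence.

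By (A1) and (A3), the fixed points with \(g'\le-1\) form a compact set, bounded locally uniformly in \(f\). This set is discrete, hence finite. Under a small change of \(f\), each of its points continues to a unique nearby fixed point. The new point has negative derivative and is not a root, so it is again counted. No other counted points appear, because the conditions \(g(p)=p\), \(g'(p)\le-1\) are closed in \((f,p)\). Thus \(N_n\) is locally constant. So is \(N_+\), since the counted points never meet a root. Connectedness finishes the proof. ∎

**Theorem 3** *Assume that a pole-free method is generally convergent on \(\mathcal P_{d,k}\). Then*
\[ h(T_f)=\limsup_{n\to\infty}\frac1n\log\max(1,N_n)\qquad\text{for every } f\in\mathcal P_{d,k}. \]
*In particular, the entropy is constant on \(\mathcal P_{d,k}\).*

**Proof.** If \(T_f\) is constant, both sides vanish. Otherwise it is piecewise strictly monotone on \([-M,M]\). Each decreasing branch of \(T_f^n\) has at most one fixed point, so \(N_n\le\ell_n\) by Lemma 2. Lemma 1(iii) gives one inequality.

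For the other, let \(0<\lambda<h(T_f)\), and let \(J_1<\dots<J_q\) be a horseshoe of \(T_f^n\) as in Lemma 1(ii). For each odd \(i<q\), some point of \(J_i\) is sent into \(J_q\), and some point of \(J_{i+1}\) is sent into \(J_1\). A descending fixed point lies between them. Therefore \(N_n\ge\lfloor e^{\lambda n}/2\rfloor-k\) for infinitely many \(n\). ∎

Call \([u,v]\) a *false bracket* if it contains no root of \(f\), while \(T_f(u)>u\) and \(T_f(v)<v\).

**Lemma 4** *Assume that a pole-free method is generally convergent on \(\mathcal P_{d,k}\) and has a false bracket for one polynomial in \(\mathcal P_{d,k}\). Then \(h(T_f)\ge\log2\) for all \(f\in\mathcal P_{d,k}\).*

**Proof.** False brackets persist under perturbation. We may therefore take one, \([u,v]\), for a polynomial \(f\) whose convergent starting points are dense. Put \(g=T_f\). By Lemma 2 there is a fixed point \(p\in(u,v)\) with \(g'(p)\le-1\).

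Choose \(x<p\), close to \(p\), whose orbit converges to a root \(\alpha\). Then \(x\) and \(g(x)\) lie in \((u,v)\), and \(g\) moves the first to the right and the second to the left. One of them, say \(y\), is moved in the direction away from \(\alpha\). By symmetry assume \(\alpha<y<g(y)\).

The rest is a standard horseshoe argument (compare [12]). Since \(g(z)<z\) just to the right of \(\alpha\), there is a largest fixed point \(\beta\) in \((\alpha,y)\), and \(g(z)>z\) on \((\beta,y]\). The orbit of \(y\) leaves \((\beta,\infty)\), so there is a least \(w>y\) with \(g(w)=\beta\). Then \(g>\beta\) on \((\beta,w)\). The interval \([\beta,w]\) is not invariant, because it contains \(y\) and \(\alpha<\beta\). Hence \(g(c)>w\) for some \(c\in(\beta,w)\).

For small \(r>0\), the intervals \([\beta,c-r]\) and \([c+r,w]\) form a horseshoe. Apply Lemma 1(i) and Theorem 3. ∎

We now show that, in even degree, rationality forces a false bracket.

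**Theorem 5** *Assume that \(d\) is even and \(2\le k\le d-2\). If a rational pole-free method is generally convergent on \(\mathcal P_{d,k}\), then \(h(T_f)\ge\log2\) for every \(f\in\mathcal P_{d,k}\). For every such \(f\), uncountably many starting points fail to converge.*

**Proof.** Write \(d=2n\) and \(T=A/B\). The nonzero polynomial \((A-xB)B\) has the sign of \(T_f(x)-x\). Substitute
\[ f(x)=\prod_{j=1}^n\big((x-c_j)^2-t_j\big). \]
Every monic real polynomial of degree \(d\) has this form, so we obtain a nonzero polynomial in \((c,t,x)\). Fix \(c_1<\dots<c_n\) for which it is nonzero in \((t,x)\), and write it as
\[ Q(t,x)=\sum_\nu t^\nu Q_\nu(x),\qquad Q_\nu\not\equiv0 .\]

Choose positive integers \(m_1,\dots,m_n\) such that the finitely many numbers \(m\cdot\nu\) are distinct, and let \(\mu\) give the least of them. For \(s\in\{\pm1\}^n\), put \(t_j=s_j\rho^{m_j}\) and call the resulting polynomial \(f_s\). As \(\rho\to0^+\),
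\[ Q(t,x)=s^\mu\rho^{m\cdot\mu}\big(Q_\mu(x)+O(\rho)\big). \]
Choose \(x_0<c_1<x_1<\dots<c_n<x_n\) with all \(Q_\mu(x_j)\ne0\), and fix a sufficiently small \(\rho\). Then, for all \(s\) and \(j\),
\[ \operatorname{sign}\big(T_{f_s}(x_j)-x_j\big)=s^\mu\operatorname{sign}Q_\mu(x_j). \tag{6}\]
Moreover, \(f_s\in\mathcal P_d\) has two real roots in \((x_{j-1},x_j)\) for each \(j\) with \(s_j=1\), and no other real roots.

Consider only those \(s\) with exactly \(k/2\) positive entries, so that \(f_s\in\mathcal P_{d,k}\). Suppose that none of them gives a false bracket. By (A3), the sign in (6) must then be positive at \(x_0\) and negative at \(x_n\). The condition at \(x_0\) shows that \(s^\mu\) is the same for all these \(s\). Hence the whole sign sequence (6) is independent of \(s\).

This sequence is positive at \(x_{j-1}\) and negative at \(x_j\) for some \(j\). Since \(k/2\le n-1\), one of our vectors \(s\) has \(s_j=-1\). For that vector, \([x_{j-1},x_j]\) is a false bracket, a contradiction. Lemma 4 now gives the entropy bound.

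Finally, some iterate has a 2-horseshoe by Lemma 1(ii). Every itinerary in it occurs, and only eventually constant itineraries can belong to convergent orbits. ∎

Formula (3) was also designed to converge at multiple roots. That property forces chaos in both parities, without rationality. We say that a pole-free method *converges at double roots* if it extends to each \(f_0\) whose only multiple root is one real double root \(c\), in such a way that:

- (A1) holds at \((f_0,x)\) for \(x\ne c\), (A2) holds at the simple real roots, and (A3) holds at \(f_0\);
- \(|T_{f_0}(x)-c|<|x-c|\) for \(x\ne c\) near \(c\).

**Theorem 6** *Assume that \(d\ge3\), and that a generally convergent pole-free method converges at double roots. Then \(h(T_f)\ge\log2\) for every \(f\in\mathcal P_d\) with a real root. Moreover, \(T_f(x)>x\) at some point to the right of all real roots of \(f\).*

**Proof.** By Lemmas 2 and 4, it suffices to find in each \(\mathcal P_{d,k}\) one polynomial with a false bracket to the right of its real roots. Put \(f_t=P(x)((x-c)^2-t)\).

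If \(k\le d-2\), take \(P\in\mathcal P_{d-2,k}\) and \(c\) to the right of its real roots. The map \(T_{f_0}\) moves both ends of a small interval centred at \(c\) inward. For small \(t<0\), this interval is a false bracket.

If \(k=d\), take \(P\in\mathcal P_{d-2,d-2}\) and \(c\) to the left of its roots. Let \(\alpha\) be the largest root. By the first case and Lemma 2, for each \(t<0\) the map \(T_{f_t}\) has a fixed point \(p_t>\alpha\) with derivative at most \(-1\). By (A3), these points have a limit point \(p\ge\alpha\) as \(t\to0^-\). Then \(T_{f_0}(p)=p\) and \(T_{f_0}'(p)\le-1\), so \(p\neq\alpha\). A small interval around \(p\) is a false bracket for \(f_0\), and remains one for small \(t>0\). ∎

For (3) itself, the next result allows the parameter functions to depend on \(f\), and even to degenerate as \(\Delta\to0\).

**Corollary 7** *Let \(\sigma,\tau\) be positive functions on \(\mathcal P_d\times\mathbb R\), analytic in \(x\) and jointly continuous together with their \(x\)-derivatives. Then the method (3), (4) is not generally convergent on any \(\mathcal P_{d,k}\) with \(1\le k\le d-2\).*

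**Proof.** Conditions (A1) and (A2) are immediate. For large \(|x|\), locally uniformly in \(f\), we have \(0<f/(xf')<1/2\). Thus \(\phi(x)\) lies between \(x/2\) and \(x\), and \(1\le H/f'<3/2\). It follows that \(1/4<T_f(x)/x<1\), which gives (A3).

First take \(f\in\mathcal P_{d,k}\) whose largest real root \(\alpha\) exceeds the real parts of all other roots. Then \(f\) is increasing and convex on \([\alpha,\infty)\). For \(x>\alpha\) we get \(\alpha\le\phi(x)\le x\), so \(H\ge f'>0\) and \(T_f(x)<x\). Hence \(N_+(f)=0\).

Next take \(f_t\), with small \(t<0\), from the first case of the preceding proof. This polynomial has a point \(p\) beyond its real roots with \(f(p)>0\), \(f'(p)=0\) and \(f''(p)>0\). There \(\phi(p)=T_f(p)=p\), and
\[ \phi'(p)=1-\frac{f''}{\sigma f}<1,\qquad T_f'(p)=1-\frac{f''\,(3-\phi')}{2\tau f}<1 .\]
Hence \(N_+(f)\ge1\). By Lemma 2, the method is not generally convergent on \(\mathcal P_{d,k}\). ∎

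It remains to attain the values in (5). The following lemma turns "sufficiently small" parameters into rational functions of the coefficients. Put \(W(f)=1+\sum a_j^2+\Delta^{-2}\).

**Lemma 8** *Let \(\Omega\subset\mathcal P_d\times(0,\infty)\) be semialgebraic. Assume that, for each \(f_0\in\mathcal P_d\), it contains all pairs \((f,\varepsilon)\), \(\varepsilon>0\), sufficiently close to \((f_0,0)\). Then there are \(c>0\) and an integer \(m\ge0\) such that \((f,cW(f)^{-m})\in\Omega\) for all \(f\in\mathcal P_d\).*

**Proof.** The sets \(K_r=\{W\le r\}\) are compact. Therefore
\[ \gamma(r)=\sup\{e\in(0,1]:K_r\times(0,e)\subset\Omega\} \]
is positive, nonincreasing and semialgebraic for \(r\ge1\). A semialgebraic function of one variable grows at most polynomially [14, Section 2.6]. Applying this to \(1/\gamma\) gives \(\gamma(r)>cr^{-m}\) for all \(r\ge1\). Take \(r=W(f)\). ∎

Formula (3) is a weighted mean of the undamped step \(x-Hf/f'^2\) and the point \(x\) itself. We replace the latter by an auxiliary map \(S_f\). With \(\sigma=1\) in (4), and with \(\tau>0\) depending only on \(f\), this gives
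\[ T_f(x)=x-\frac{\big[H(x)+\tau f(x)\,(x-S_f(x))\big]f(x)}{\tau f(x)^2+f'(x)^2}. \tag{7}\]

**Theorem 9** *For each \(d\ge3\), one can choose \(S\) and \(\tau\) so that (7) is a rational pole-free method of order at least three, with the following properties for every \(f\in\mathcal P_{d,k}\), \(k\ge1\).*

*(i) If \(d\) is odd, all but exactly \(k-1\) real starting points converge to a root, and \(h(T_f)=0\).*

*(ii) If \(d\) is even, almost every real starting point converges to a root, and \(h(T_f)=\log2\).*

**Proof.** Let \(\alpha_1<\dots<\alpha_k\) be the real roots. We consider maps \(g\) together with points
\[ -\infty=\beta_0<\alpha_1<\beta_1<\dots<\alpha_k<\beta_k, \]
where \(\beta_k=+\infty\) exactly when \(d\) is odd, and where \(g\) fixes all \(\alpha_i\) and all finite \(\beta_i\). We use three conditions.

- **(B0)** At real \(x\le\beta_k\) we have \(g'>0\), and there are no further fixed points. Also \(g'(\alpha_i)<1\), and \(g'(\beta_i)>1\) for finite \(\beta_i\).
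- **(B1)** Each \((\beta_{i-1},\beta_i)\) is invariant, and on it \(|g(x)-\alpha_i|<|x-\alpha_i|\) for \(x\neq\alpha_i\).
- **(B2)** If \(d\) is even, there are \(\beta_k<u<v<w\) such that \(g'>1\) on \([\beta_k,u]\), \(g>w\) on \([u,v]\), \(g'<-1\) on \([v,w]\), and \(\sup_{[w,\infty)}g<\beta_k\).

We construct \(S_f\) satisfying (B0) and (B2), and then show that \(T_f\) satisfies (B1) and (B2).

The small parameters are chosen one after another. At each stage the required property is semialgebraic, by the Tarski–Seidenberg theorem. We verify it for \(f\) near a fixed \(f_0\) and all sufficiently small parameter values, with estimates uniform in \(f\). Lemma 8 then makes that parameter a positive rational function on \(\mathcal P_d\) before the next is chosen. Nothing is required of the parameters when \(f\) has no real root.

*Step 1: the map \(S\) for odd \(d\).* Put
\[ V=\frac{f\,(f^2+\varepsilon f')}{(1+x^2)^{(3d-1)/2}},\qquad S_f=x-\eta V. \]
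As \((f,\varepsilon)\to(f_0,0)\), the real zeros of \(f^2+\varepsilon f'\) approach real roots of \(f_0\). We may therefore choose \(\varepsilon\) so that \(2f'^2-ff''>0\) at all these zeros.

The derivative of the numerator of \(V\) equals \(\varepsilon f'^2>0\) at a root of \(f\). At every other real zero it equals \(-\varepsilon(2f'^2-ff'')<0\). Since \(V/x\to1\) as \(|x|\to\infty\), the zeros of \(V\) alternate as \(\alpha_1<\beta_1<\dots<\beta_{k-1}<\alpha_k\).

Choose \(\eta\) with \(\eta|V'|\le1/2\) on \(\mathbb R\). Then (B0) holds, and \(S_f(x)/x\to1-\eta\in[1/2,1)\).

*Step 2: a map with one pole for even \(d\).* By Cauchy's bound, all real roots exceed \(b+1\), where \(b=-3-\sum a_j^2\). In Steps 2 and 3 we use \(x-b\) as the variable, so that all real roots exceed 1. Put
\[ U=\frac{f\,(f-\varepsilon f')}{f^2+\varepsilon^2f'^2}. \]
As in Step 1, for small \(\varepsilon\) the derivative of the numerator is \(-\varepsilon f'^2<0\) at the roots of \(f\), and \(\varepsilon(f'^2-ff'')>0\) at its other real zeros. Since \(U\to1\) at infinity, its zeros are \(\alpha_1<\beta_1<\dots<\alpha_k<\beta_k\). We also require
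\[ (1+x^2)U'+xU>0\qquad(x\ge\beta_k). \tag{8}\]

To obtain (8), write \(U=(1-z)/(1+z^2)\) with \(z=\varepsilon f'/f\). Fix \(r>0\) such that \(f'>0\) and \(f'^2-ff''>0\) on \([\alpha_k,\alpha_k+r]\). For small \(\varepsilon\) this interval contains \(\beta_k\). On \([\beta_k,\alpha_k+r]\) we have \(0<z\le1\) and \(z'<0\), so \(U\ge0\) and \(U'>0\). For \(x\ge\alpha_k+r\) we have \(z=O(\varepsilon/x)\) and \(z'=O(\varepsilon/x^2)\), so \((1+x^2)U'=O(\varepsilon)\) and \(xU\ge1/2\). Thus (8) holds for small \(\varepsilon\).

With \(\varepsilon\) fixed, define
\[ G=\frac{x+\eta U}{1-\eta xU}. \]
Then
\[ G-x=\frac{\eta(1+x^2)U}{1-\eta xU},\qquad G'=\frac{1+\eta^2U^2+\eta(1+x^2)U'}{(1-\eta xU)^2}. \tag{9}\]
The function \((1+x^2)U'\) is bounded, and \((xU)'\to1\) at infinity. We can therefore choose \(\eta\) so that \(\eta(1+x^2)|U'|<1\), and so that \(1-\eta xU\) has exactly one real zero \(p\), which is simple and exceeds \(\beta_k\).

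Then \(G\) increases from \(-1/\eta\) to \(+\infty\) on \((-\infty,p)\), and is negative on \((p,\infty)\). It satisfies (B0). On \([\beta_k,p)\), inequality (8) gives
\[ (1-\eta xU)^2\le1-\eta xU<1+\eta(1+x^2)U'. \]
Also \(G'/G^2\) extends to a positive continuous function on \([\beta_k,p]\). Hence, for some \(\kappa>0\),
\[ G'>1\quad\text{and}\quad G'\ge\kappa G^2\qquad\text{on }[\beta_k,p). \tag{10}\]

*Step 3: removing the pole.* Put
\[ F(y)=\frac{y}{1+\delta f(y)^2},\qquad S_f=F\circ G. \]
Write \(X=x+\eta U\) and \(Z=1-\eta xU\), so that \(X^2+Z^2=(1+x^2)(1+\eta^2U^2)>0\). Then
\[ S_f=\frac{XZ^{2d-1}}{Z^{2d}+\delta\,\big(Z^df(X/Z)\big)^2} \]
has a positive denominator on all of \(\mathcal P_d\times\mathbb R\). Moreover, \(S_f(x)\to F(-1/\eta)\) as \(|x|\to\infty\), locally uniformly in \(f\).

Let \(u=G^{-1}(p+2)\). The map \(G\) sends \((-\infty,u]\) into \([-1/\eta,p+2]\), where \(F\) tends to the identity in \(C^1\) as \(\delta\to0\). Also \(F(\alpha_i)=\alpha_i\). So for small \(\delta\) the map \(S_f\) satisfies (B0), with slightly moved points \(\beta_i\), and \(S_f'>1\) on \([\beta_k,u]\).

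Fix \(Y>\max(4(p+1),2/\kappa)\) such that \(yf'(y)/f(y)\ge1\) for \(y\ge Y\). For small \(\delta\) we have \(F>p+1\) on \([p+2,Y]\). Let \(y_1\) be the first point beyond \(Y\) where \(F=p+1\). For \(y\ge y_1\) we have \(1+\delta f(y)^2\ge y_1/(p+1)\ge4\), and so
\[ \frac{yF'(y)}{F(y)}=1-\frac{2\delta f(y)^2}{1+\delta f(y)^2}\cdot\frac{yf'(y)}{f(y)}\le-\frac12. \tag{11}\]

Let \(y_2>y_1\) solve \(F(y_2)=1\), and put \(v=G^{-1}(y_1)\) and \(w=G^{-1}(y_2)\). Then \(u<v<w<p\). On \([u,v]\) we have \(S_f\ge p+1>w\). On \([v,w]\), (10) and (11) give \(S_f'\le-\kappa G/2<-1\). On \([w,\infty)\) we have \(S_f\le1<\beta_k\). This proves (B2), and we fix \(\delta\) accordingly.

*Step 4: the choice of \(\tau\).* In either parity, put \(C=x-Hf/f'^2\) and \(\omega=\tau f^2/(\tau f^2+f'^2)\). Formula (7) becomes
\[ T_f=S_f+\frac{f'^2(x-S_f)-Hf}{\tau f^2+f'^2}=(1-\omega)C+\omega S_f, \tag{12}\]
the last form being valid where \(f'\ne0\).

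At a root \(\alpha\), put \(e=x-\alpha\) and \(c_2=f''(\alpha)/(2f'(\alpha))\). Since \(\phi-\alpha=O(e^2)\),
\[ \frac{Hf}{f'^2}=e\,\frac{(1+3c_2e)(1+c_2e)}{(1+2c_2e)^2}+O(e^3)=e+O(e^3). \]
Also \(\omega=O(e^2)\) and \(S_f-\alpha=O(e)\). Hence \(T_f-\alpha=O(e^3)\), which proves the order and (A2).

Since \(|\phi-x|\le1/2\), we have \(H=O(|x|^{d-1})\). So (12) gives
\[ T_f-S_f=O\big(1/(\tau|x|)\big)\qquad\text{for large }|x|. \tag{13}\]
Together with the behaviour of \(S_f\) at infinity, this proves (A3).

Now let \((f,1/\tau)\to(f_0,0)\). By (12), \(T_f\to S_{f_0}\) in \(C^1\) on compact sets containing no root of \(f_0\). We check (B1) in four regions.

1. Near the roots, there are \(r>0\) and \(\theta<1\) such that \(|C'|,|S_f'|\le\theta\) for \(|x-\alpha_i|\le r\). Take \(r\) so small that these intervals stay away from the \(\beta_i\). By (12), \(|T_f-\alpha_i|\le\theta|x-\alpha_i|\) there, for every \(\tau\).
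2. On a small fixed interval around each finite \(\beta_i\), we have \(T_f'>1\) and there is one fixed point, which we take as the new \(\beta_i\). The other points move away from it, towards the adjacent root, without reaching that root.
3. For \(x\le-R\), with \(R\) large, we have \(x+1\le S_f(x)<\alpha_1\). So (13) gives \(x<T_f(x)<\alpha_1+r\). For odd \(d\), the mirror statement holds on \(x\ge R\).
4. On the remaining compact set, \(S_{f_0}(x)\) lies strictly between \(x\) and the relevant root, by (B0). This property persists for \(T_f\).

Thus (B1) holds. For even \(d\), condition (B2) persists with the same \(u,v,w\), because the convergence is \(C^1\) near \([\beta_k,w]\) and uniform on \([w,\infty)\). We choose \(1/\tau\) by Lemma 8. All denominators are nonzero on \(\mathcal P_d\times\mathbb R\), so the method is rational and pole-free.

*Step 5: convergence and entropy.* By (B1), along an orbit in \((\beta_{i-1},\beta_i)\) the distances to \(\alpha_i\) decrease to a limit. Any limit point \(z\) lies in the same interval and satisfies \(|T_f(z)-\alpha_i|=|z-\alpha_i|\). Hence \(z=\alpha_i\).

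For odd \(d\), the only exceptional starting points are therefore \(\beta_1,\dots,\beta_{k-1}\). They are not descending for any iterate, so \(N_n=0\). Theorem 3 gives \(h(T_f)=0\).

For even \(d\), the intervals \([\beta_k,u]\) and \([v,w]\) form an expanding horseshoe. Let \(\Lambda\) be its Cantor set, as in Lemma 1(iv). By (B2), every other orbit eventually enters \((-\infty,\beta_k)\). The exceptional points are thus the iterated preimages of \(\Lambda\cup\{\beta_1,\dots,\beta_{k-1}\}\). They form a null set, since a nonconstant rational map pulls null sets back to null sets.

The points counted by \(N_n\) are the fixed points of \(T_f^n\) in \(\Lambda\) that visit \([v,w]\) an odd number of times in \(n\) steps. Hence \(N_n=2^{n-1}\), and Theorem 3 gives \(h(T_f)=\log2\). ∎

Theorems 5 and 9 together prove (5). The number \(k-1\) in Theorem 9(i) is also optimal, because the \(k\) basins are disjoint nonempty open sets.

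**Remark 10** A single pole removes the obstruction in Theorem 5. By (9), \(G\) is an orientation-preserving homeomorphism of the circle \(\mathbb R\cup\{\infty\}\) with one real pole. All its orbits, except the \(k\) fixed points \(\beta_i\), converge to roots.

## 3 Examples

We consider the second and third test equations of [1]. All calculations are exact. Put \(y=x-1\).

**1.** Let \(f=y^3-1\in\mathcal P_{3,1}\). With the undamped Newton predictor used in the experiments of [1],
\[ f'(\phi)=\frac{(2y^3+1)^2}{3y^4}, \]
so (3) still has a pole, of order four, at \(x=1\). With the predictor (4) and any positive analytic \(\sigma,\tau\), the pole disappears and
\[ T_f(x)=x+\frac{3y^2}{\tau(1)}+O(y^3). \]
Every starting point slightly to the left of 1 now converges to 1, although \(f(1)=-1\). By contrast, the method of Theorem 9 converges to the root 2 from every real starting point.

**2.** Let \(f=y^6-1\in\mathcal P_{6,2}\). Newton's map is \(y\mapsto(5y^6+1)/(6y^5)\), and it converges from every starting point except its pole. By Theorem 5, every rational pole-free method that is generally convergent on \(\mathcal P_{6,2}\) has entropy at least \(\log2\) on this equation, and fails from uncountably many starting points.

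The parameters supplied by Lemma 8 may be very small, so (7) may move slowly far from the roots. We make no claim about its practical efficiency.
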